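# An Area Law for the Dissipation Tolerated by Random Quantum Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which patterns of dissipation a scrambling circuit can withstand when no error correction is performed during the evolution. We consider nearest-neighbor circuits on $L^d$ qudits, in any dimension $d$, built from entangling gates and random single-qudit rotations and started from a pure product state. An ideal decoder that knows the gates acts at the end. We prove that a locally encoded qudit remains approximately recoverable if, for every $r$, the entropy of the noise within spacetime distance $r$ of it is at most a small multiple of the area $\min(r,L)^d$. This holds for arbitrary independent single-qudit channels at depths up to $L^{2d}$, and a version holds for adversaries with quantum memory. Conversely, for erasure or depolarizing noise and for any gates, a spacetime box whose expected number of errors greatly exceeds its area contains points at which injected information is almost entirely lost. For time-independent erasure rates, and for depolarizing noise of uniform strength on a fixed set of sites, a spatial area law is therefore necessary and sufficient for a weak-noise phase that protects information injected at any place and time. In particular, weak noise on a boundary or a seam is tolerated up to times linear in $L$, in every dimension and at a finite code rate. The proofs use no replica limit, annealed average or large local dimension.

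## I. Introduction

Chaotic unitary dynamics hides local quantum information in many-body correlations, where local errors cannot easily reach it [1]. This protection has limits. Depolarizing noise of fixed strength on every qudit destroys the input of any unitary circuit at logarithmic depth [2]. Fault-tolerant schemes, including autonomous ones [3], avoid this fate by removing entropy through carefully designed operations. A generic many-body system has no such mechanism.

Lovas, Agrawal and Vijay [4] found a setting in which scrambling alone appears to suffice. They studied a Haar-random circuit on a chain with noise on one boundary qudit. From the annealed second Rényi mutual information and from Clifford simulations, they concluded that at weak noise information survives for a time proportional to the length of the chain. They presented this as a step toward a general question: what must the dynamics and the errors satisfy for a robust code space to emerge without active correction?

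Rigorous results on random-circuit codes mostly assume that the noise acts after a perfect encoder [5–7]; see also [8]. For noise during the evolution, the known picture comes largely from domain-wall calculations of averaged purities and from numerics [4, 9–12]. For example, Nelson, Rajakumar and Gullans [10] observe a coding transition at depth of order $1/p$ under bulk noise of strength $p$. They prove that information at constant rate is lost beyond such a depth, and leave a proof of the protected phase open.

There is a specific obstacle to making the domain-wall picture rigorous. The usual decoupling inequality bounds a trace norm by a second moment. Every noise event multiplies this second moment by a constant, whether or not it affects the logical qudit. A noisy hypersurface thus contributes a factor $e^{cpr^d}$ on the scale $r$, while leakage along a thin filament is suppressed only by $e^{-cr}$. Here we remove this obstacle and answer the question of Ref. [4] for lattice circuits with random local rotations.

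### A. Summary of Results

We take a cube of $L^d$ qudits in a pure product state. The gates may be Haar-random, or may be fixed entangling gates such as CZ, interleaved with independent random single-qudit rotations. A logical qudit is injected at a spacetime point $z_0$. Let $h_z$ be the entropy of the noise at the point $z$, and let $B_r$ be the spacetime ball of radius $r$ around $z_0$. The central condition is the *area law*

$$\sum_{z\in B_r}h_z\le \varepsilon\,\mathcal A_r,\qquad \mathcal A_r=\min(r,L)^d. \tag{1}$$

Spacetime has dimension $d+1$, so $r^d$ is the order of the surface area of $B_r$. We prove the following.

1. **The area law is sufficient.** Suppose the depth is at most $L^{2d}$, the noise channels are independent, and (1) holds for all $r>\ell$ with a small constant $\varepsilon$. Then the recovery error is bounded by a multiple of the noise entropy in $B_\ell$, plus a term that decays exponentially in $\ell$ (in $\ell/\ln\ell$ when $d=1$). This is Theorem 1. Under a counting version of (1), a single decoder works against every adversary, including one that knows the gates (Theorem 2).

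2. **An area law is necessary.** For erasure or depolarizing noise and arbitrary nearest-neighbor gates, the surviving information, weighted by the error rate and summed over injection points in a box, is at most twice the area of the box (Theorem 3).

3. **The two conditions meet.** Consider static erasure rates $\lambda\mu_x$. Information injected at any place and time is protected for small $\lambda$ if and only if $\sum_{x\in Q}\mu_x=O(r^{d-1})$ for all spatial cubes $Q$ of side $r$. The same holds for depolarizing noise of strength $\lambda$ on a fixed set of sites. When the condition fails, no choice of gates helps.

4. **The code rate can be finite.** Under (1), a constant fraction of the qudits can carry logical information. For $d\ge2$, $O(\log L)$ noiseless initial layers make the joint recovery error tend to zero (Theorem 5).

Theorem 4 also shows that information injected at a prescribed point, such as the initial time, is lost once the erasure or depolarizing rate exceeds a large multiple of $1/r$ throughout $B_r$. The weak-dissipation phase predicted in Ref. [4] is the case $d=1$ of the first item, with one noisy site.

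The main idea is to cut each Pauli path at the first sphere around $z_0$ on which it is sparse. Outside that sphere we use only contractivity of the trace norm, so distant noise costs nothing. Inside, the path was dense on every smaller sphere. It therefore fills a definite volume, and isoperimetry suppresses it by the exponential of an area. This pays for the noise inside the sphere and for the cut.

Two ingredients are standard: the orthogonality of Pauli paths [13] and the Ising description of second moments [4, 14]. The comparison of volume and area is modeled on the density estimate for minimal surfaces [15].

Section II defines the model. Section III establishes the coding phase, and Sec. IV treats the loss of information and gives examples. Section V covers finite rates. Two calculations are deferred to the appendices.

## II. Dissipation in Random Circuits of Any Dimension

### A. The Circuit, the Noise and the Encoded Qudit

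Let $\Lambda\subset\mathbb Z^d$ be a cube of side $L$, with $d\ge1$. Each site holds a qudit of dimension $q\ge2$, and the initial state is a pure product state. The circuit has $T$ layers, each applying gates to disjoint nearest-neighbor pairs. Every nearest-neighbor pair receives a gate in any $\nu$ consecutive layers, and $T\ge\nu$. A brickwork has $\nu=2d$.

A *wire* $z=(x,t)$, $0\le t\le T$, is the qudit $x$ after $t$ layers. Each wire carries a random single-qudit rotation, then the noise, then a second random rotation. All rotations are independent and Haar-distributed. Only their second moments are used, so random Clifford rotations serve equally well for prime $q$.

Let $P_\alpha$, $\alpha\in\mathbb Z_q^2$, be the generalized Pauli operators, with $P_0=\mathbb 1$. The gates $G$ may be deterministic, or random and independent of each other and of the rotations. Expand $G^\dagger(P_\beta\otimes\mathbb 1)G$ in Pauli operators. Let $\gamma$ be the total squared coefficient of those acting on both sites, averaged over $\beta\ne0$ and over $G$. This is a normalized form of the entangling power [16]. We assume $\gamma\ge\gamma_0>0$ for every gate and either of its sites. Throughout, $c$, $C$ and the constants in the theorems are positive and depend only on $d,q,\nu,\gamma_0$.

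The circuit of Ref. [4] is included, since the rotations commute with depolarizing noise and can be absorbed into Haar gates.

If the noise on $z$ is a channel $\Phi_z$, we let $h_z$ be the von Neumann entropy, in nats, of its normalized Choi state. Depolarizing noise of strength $p$ replaces the qudit by $\mathbb 1/q$ with probability $p$, and has $h$ of order $p\ln(1/p)$ for small $p$. *Erasure* noise does the same but reports the erased wires to the decoder. For erasure we put $h_z=2p_z\ln q$.

At one wire $z_0=(x_0,t_0)$ the noise is replaced by an *injection*. The qudit is handed to the environment, and half of a Bell pair with a reference $R$ takes its place. Let $A$ be the output, including any erasure record, and let $E$ be the purifying environment. We write

$$I(z_0)=S_A+S_R-S_{AR}\in[0,2]$$

for the von Neumann mutual information in base $q$. We write $F$ for the largest fidelity with a Bell pair that a channel acting on $A$ can achieve. This decoder may depend on the gates and rotations, and $\mathbb E$ denotes the average over them. By data processing and continuity, $F\to1$ implies $I\to2$.

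We will bound

$$\Delta=\big\|\rho_{RE}-q^{-1}\mathbb 1\otimes\rho_E\big\|_1 .$$

Uhlmann's theorem gives the decoupling bound $F\ge(1-\Delta/2)^2\ge1-\Delta$ [17].

Distances are measured in the maximum norm. $B_r$ is the set of wires within distance $r$ of $z_0$, and $S_r=B_r\setminus B_{r-1}$. $B_\infty$ is the set of all wires, and $\mathcal A_\infty=L^d$.

### B. Statistical Mechanics of Pauli Paths

The identity map on a qudit is $\sum_\alpha\Pi_\alpha$, where

$$\Pi_\alpha(O)=\operatorname{Tr}(P_\alpha^\dagger O)\,P_\alpha/q .$$

Inserting this sum after the noise on each wire $z\neq z_0$ expands the circuit in *paths* $(\alpha_z)$. The map $\Pi_\alpha$ cuts its wire. It consists of the functional $\operatorname{Tr}(P_\alpha^\dagger\,\cdot)$ followed by the preparation of $P_\alpha/q$. Neither increases the trace norm, even in the presence of other systems.

We group the rest of the circuit into independent *tensors*: the rotated initial states, the gates and idle steps together with their adjacent rotations, and the final traces. A dressed gate $U$ has amplitude

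$$U(\beta|\alpha)=q^{-2}\operatorname{Tr}\big(P_\beta^\dagger UP_\alpha U^\dagger\big)$$

from the input labels $\alpha$ to the output labels $\beta$. Multiplying a rotation by a Pauli operator preserves its distribution and multiplies the amplitude by a character of the adjacent label. Hence

$$\mathbb E\,U(\beta|\alpha)\overline{U(\beta'|\alpha')}=\delta_{\alpha\alpha'}\delta_{\beta\beta'}M(\beta|\alpha), \tag{2}$$

where $M$ is doubly stochastic and $M(0|0)=1$. The same holds for an idle step.

Time runs upward, and we contract from the top down, writing $(Mf)(\alpha)=\sum_\beta f(\beta)M(\beta|\alpha)$. Two functions of a label play the role of Ising spins:

$$f_0(\alpha)=\mathbf 1[\alpha=0],\qquad f_1(\alpha)=1/q .$$

An idle step fixes both, and a gate fixes $f_0\otimes f_0$ and $f_1\otimes f_1$. A final trace supplies $f_0$. A pure initial state $\psi$ gives $\sum_\beta f_\sigma(\beta)|\operatorname{Tr}P_\beta^\dagger\psi|^2=1$ for either spin. The following lemma, proved in Appendix A, says that domain walls have positive tension.

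**Lemma 1.** There is $\kappa\in[1/q,1)$, depending only on $q$ and $\gamma_0$, such that for every gate

$$M(f_1\otimes f_0)\le\sum_{\sigma,\sigma'\in\{0,1\}}k_{\sigma\sigma'}\,f_\sigma\otimes f_{\sigma'}$$

pointwise, with $k_{\sigma\sigma'}\ge0$ and $\sum k_{\sigma\sigma'}\le\kappa$. The same holds for $f_0\otimes f_1$.

## III. The Coding Phase

Put $\eta_\ell=e^{-c\ell}$ for $d\ge2$, and $\eta_\ell=e^{-c\ell/\ln\ell}$ for $d=1$.

**Theorem 1.** There is $\varepsilon>0$ with the following property. Let $2\le\ell\le L/2$ and $T\le L^{2d}$. Let each wire be subject, independently, to an arbitrary single-qudit channel or to erasure. If (1) holds for all $r>\ell$, then

$$\mathbb E(1-F)\le C\sum_{z\in B_\ell}h_z+C\eta_\ell . \tag{3}$$

To treat correlated errors we need a more general description of noise. A *process* consists of a finite-dimensional register $E_0$ in a unit vector, a contraction $V_z$ on the qudit and $E_0$ for each wire $z\ne z_0$, and a final contraction on $E_0$. The $V_z$ act in an order compatible with time. We identify a process with the tensor obtained by composing its maps along $E_0$, leaving the qudit legs open. The environment $E$ is $E_0$ together with the qudit discarded at $z_0$.

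A *pattern* $e$ assigns a Pauli label $e_z$ to each wire in a region, and $|e|$ is the number of nonzero labels. Let $\mathcal N$ be a family of sets of wires. An $\mathcal N$-*adversary* is a process made of unitaries whose Pauli expansion contains only patterns supported in some $N\in\mathcal N$. It may choose $N$ at random or in superposition, keep a quantum memory, and depend on the gates and rotations.

**Theorem 2.** There is $\varepsilon>0$ with the following property. Let $2\le\ell\le L/2$, and put $\mathcal N_r=\{N\cap B_r:N\in\mathcal N\}$. Suppose that every $N\in\mathcal N$ avoids $B_\ell$, and that

$$\sum_{N\in\mathcal N_r}q^{4|N|}\le e^{\varepsilon\mathcal A_r}\qquad\text{for all } r>\ell .$$

Then each realization of the circuit has a decoder such that the worst-case infidelity over all $\mathcal N$-adversaries has expectation at most $Ce^{-c\ell}$.

Both theorems follow from one estimate. Let $r_*=\lfloor L/2\rfloor$, and let $r$ range over $\{1,\dots,r_*,\infty\}$. We say that a process has *weights* $w_r(e)\ge0$ if, for each $r$, it is a linear combination of processes with two properties:

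- each term acts on the wires of $B_r$ as $P_{e_z}\otimes(\text{contraction})$, for some pattern $e$ on $B_r$;
- the moduli of the coefficients of the terms with pattern $e$ sum to at most $w_r(e)$.

Define $W_r=\sum_e w_r(e)\,q^{2|e|}$.

**Proposition.** There is $\varepsilon_1>0$ with the following property. Let $2\le\ell\le L/2$. Fix weights with $w_r(e)=\mathbf 1[e=0]$ for $r\le\ell$, and $W_r\le e^{\varepsilon_1\mathcal A_r}$ for $r>\ell$. Then there is a function $\Gamma$ of the gates and rotations such that $\mathbb E\,\Gamma\le Ce^{-c\ell}$, and $\Delta\le\Gamma$ for every process with these weights.

### A. Cutting the Circuit at a Stopping Radius

Expand the Bell pair and the discarded qudit in Pauli operators. This gives

$$\Delta\le\sum_{a\ne0}\sum_b\|\rho_{ab}\|_1 . \tag{4}$$

Here $\rho_{ab}$ is the operator on $E_0$ obtained by placing the map $O\mapsto\operatorname{Tr}(P_b^\dagger O)P_a/q$ on $z_0$ and tracing out the output. Fix $a\neq0$ and $b$.

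Let $\ell'=\lfloor\ell/2\rfloor$. For a small constant $\delta\in(0,1)$, chosen below, define

$$m(r)=\delta\,\frac{(r-\ell')_+^{2d}}{r^d},\qquad v_r=\sum_{1\le j<r}m(j). \tag{5}$$

The *stopping radius* of a path is the first $r\in\{1,\dots,r_*\}$ at which it has at most $m(r)$ nonzero labels on $S_r$. It is $\infty$ if there is no such $r$. Sorting paths by stopping radius gives

$$\rho_{ab}=\sum_{r\le r_*}\rho^{(r)}+\rho^{(\infty)} .$$

Stopping at $r$ depends only on the labels in $B_r$. In $\rho^{(r)}$ the labels outside $B_r$ can therefore be summed, which restores the original dynamics there.

In $\rho^{(r)}$ we now use the expansion of the process belonging to the radius $r$. Take a term with pattern $e$ in the ket and one with pattern $e'$ in the bra. The map $O\mapsto P_{e_z}OP_{e'_z}^\dagger$ shifts labels, up to a phase. A wire $z\in B_r\setminus\{z_0\}$ thus presents the *upper label* $\alpha_z$ to the tensor above it and the *lower label* $\alpha_z-e_z+e'_z$ to the tensor below it. For $z_0$ these labels are $a$ and $b$.

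Call $B_{r-1}$ the *interior* and $S_r$ the *shell*. A tensor is *inner* if it is attached to an interior wire. The wires of one tensor are within distance one of each other, so all wires of an inner tensor lie in $B_r$. For $r=\infty$ every wire is interior and the shell is empty.

Fix the labels $\alpha_S$ on the shell. All shell wires are then cut, and the term factorizes as

$$X_r(\alpha_S,e,e')\;Y .$$

The number $X_r$ is the contraction of the inner tensors. It is summed over those interior labels that have more than $m(j)$ nonzero entries on $S_j$ for every $1\le j<r$ with $j\le r_*$.

The operator $Y$ is the rest of the network. It is built in time order from pure states, maps $O\mapsto VOV'^\dagger$ with contractions $V,V'$, Pauli functionals, preparations of $P_\alpha/q$ and partial traces. Hence $\|Y\|_1\le1$. With (4), this proves $\Delta\le\Gamma$ for

$$\Gamma=\sum_{a\ne0,\,b}\ \sum_r\ \sum_{e,e'}w_r(e)w_r(e')\sum_{|\alpha_S|\le m(r)}|X_r(\alpha_S,e,e')| , \tag{6}$$

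where the last sum has a single term when $r=\infty$. The noise enters $\Gamma$ only through its weights.

### B. The Cost of the Enclosed Paths

The *sources* are $z_0$, the wires with $e_z\ne e'_z$, and the shell wires with $\alpha_z\ne0$. Their number satisfies $n\le1+|e|+|e'|+|\alpha_S|$.

**Lemma 2.** With $c$ independent of $\delta$,

$$\mathbb E|X_r|\le q^{n}\exp\!\big[-c\big(r+v_r^{d/(d+1)}\big)\big]\quad(r\le r_*),\qquad \mathbb E|X_\infty|\le q^n\exp\!\big[-c\,v_{r_*+1}/L\big].$$

*Proof.* **Step 1: a positive sum.** Every interior wire is a leg of an inner gate or idle step. By (2), distinct paths are orthogonal, so

$$\mathbb E|X_r|^2=\sum_\alpha\omega(\alpha)\,\chi(\operatorname{supp}\alpha).$$

Here $\omega$ is the product of the mean squared amplitudes of the inner tensors. The function $\chi$ indicates that a set has more than $m(j)$ points on each of the required spheres. It is increasing under inclusion.

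**Step 2: domination by spins.** We contract from the top down and bound the function on each open leg by $f_0$ or $f_1$. A wire receives an upper spin $\sigma_z^+$ from the tensor above it, taken to be $0$ if that tensor is not inner. It passes a spin $\sigma_z$ to the tensor below. The rules are as follows.

- A final trace gives spin $0$.
- An idle step, or a gate with equal output spins, passes those spins to its inputs.
- An inner gate with unequal output spins is called *mixed*. Its input spins are summed over, with the coefficients of Lemma 1.
- An interior wire that is not a source has $\sigma_z=\sigma_z^+$.
- On the shell and at $z_0$, the incoming function is evaluated at a fixed label. This gives a factor at most $1$, equal to $1/q$ if $\sigma_z^+=1$.
- A shell wire that is not a source has lower label $0$, and we set $\sigma_z=0$.
- At a source, the function passed downward is a shift of $f_0$ or $f_1$, and so is at most $qf_1$. We set $\sigma_z=1$ and pay a factor $q$.
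- An initial state contributes $1$.

Let $\omega(\sigma)$ be the product of these factors for a spin history $\sigma$, and let $\Omega(\sigma)$ be the set of interior wires with $\sigma_z=1$. We claim that

$$\sum_\alpha\omega(\alpha)\chi(\operatorname{supp}\alpha)\le\sum_\sigma\omega(\sigma)\chi(\Omega(\sigma)) \tag{7}$$

for every increasing $\chi\ge0$.

To see this, induct downward on the corresponding inequality for the part of the network already contracted. In that inequality the labels $\beta$ on the open legs are fixed, and each term on the right carries the product of its spin functions evaluated at $\beta$. To pass a slice of wires, apply the induction hypothesis to the increasing function $\chi(\,\cdot\,\cup\operatorname{supp}\beta)$, with the support restricted to the interior. Since $f_0$ vanishes at nonzero labels, this support lies in $\Omega$ in every nonzero term. To pass the next layer, use the rules above. They preserve the inequality because all kernels are nonnegative. This proves (7).

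Call a source, a mixed gate, or a shell wire with $\sigma_z^+=1$ a *defect*, and let $D(\sigma)$ be the number of defects. Dividing the coefficients at each mixed gate by their sum turns the sum over histories into an average. Since $\kappa\ge1/q$, we obtain

$$\mathbb E|X_r|^2\le q^{n}\max_\sigma\kappa^{D-n}\le q^{2n}\max_\sigma\kappa^{D}, \tag{8}$$

where the maximum is over histories with $\chi(\Omega)=1$.

**Step 3: isoperimetry.** A *horizontal face* of $\Omega$ is a pair $(x,t)\in\Omega$, $(y,t)\notin\Omega$ with $x,y$ neighbors in $\Lambda$. A *top face* is a wire $(x,t)\in\Omega$ with $t=T$ or $(x,t+1)\notin\Omega$. Let $|\partial\Omega|$ count faces of both kinds. We show that every face has a defect within distance $\nu+2$.

Suppose there is no defect near $(x,t)\in\Omega$. Then $\sigma^+_{(x,t)}=1$, so $t<T$. The tensor above is not mixed, so $\sigma_{(x,t+1)}=1$. As this wire is not a source, it is interior and lies in $\Omega$. Likewise, if $t>0$, then $\sigma^+_{(x,t-1)}=1$. As this wire is not a defect, it is interior and lies in $\Omega$. Thus, away from defects, membership in $\Omega$ is constant along time lines, and there is no top face.

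A horizontal face with no nearby defect would therefore persist to a layer, at most $\nu$ steps away, in which $x$ and $y$ share a gate. That gate would be mixed, a contradiction. Each defect is near a bounded number of faces, so

$$|\partial\Omega|\le CD. \tag{9}$$

Let $r\le r_*$. The interior has width at most $2r-1<L$. Every axis-parallel line meeting $\Omega$ therefore contains a face, so each of the $d+1$ coordinate projections of $\Omega$ has at most $|\partial\Omega|$ points. The Loomis–Whitney inequality [18] bounds $|\Omega|^d$ by the product of the sizes of these projections. Hence

$$|\partial\Omega|\ge|\Omega|^{d/(d+1)}\ge v_r^{d/(d+1)} .$$

In addition, $\Omega$ contains $z_0$ and meets $S_1,\dots,S_{r-1}$. Some coordinate thus takes at least $r/(d+1)$ values on $\Omega$, and projecting along another axis gives $|\partial\Omega|\ge r/(d+1)$.

For $r=\infty$, the set $\Omega$ has at least $v_{r_*+1}$ points in $B_{r_*}$. It meets at least $v_{r_*+1}/(2r_*+1)$ time lines, each containing a top face. Inserting these bounds in (8) and (9) and taking square roots proves the lemma. ∎

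### C. Summation over Scales

We now estimate the expectation of (6). We use Lemma 2 only with $q^n$ weakened to $q^{2n}$, which will be convenient in Sec. V.

For $r\le\ell'$ we have $X_r=0$. There is no noise in $B_r$, and all shell labels vanish. A unitary cannot turn a nonzero label into the zero label, so the label $a\neq 0$ at $z_0$ starts an upward chain of nonzero labels. This chain must reach the shell or a final trace, and neither admits it.

For $\ell'<r\le r_*$, put $s=r-\ell'$, $m=m(r)$ and $\theta=m/r^d\le\delta$. Since $|S_r|\le Cr^d$, the usual bound on binomial sums gives

$$\sum_{|\alpha_S|\le m}q^{2|\alpha_S|}\le\sum_{j\le m}\binom{|S_r|}{j}q^{4j}\le e^{m\ln(C/\theta)} .$$

The contribution of the radius $r$ to $\mathbb E\,\Gamma$ is therefore at most

$$C\,W_r^2\exp\!\big[m\ln(C/\theta)-c\,v_r^{d/(d+1)}-cr\big]. \tag{10}$$

If $s=1$, then $m<1$ and $r\le\ell$. Only $\alpha_S=0$ occurs, $W_r=1$, and the contribution is at most $Ce^{-cr}$.

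If $s\ge2$, then (5) gives $v_r\ge c\,sm$ and $s^d/m=\delta^{-1}(r/s)^d\ge\theta^{-1/2}$. Consequently

$$v_r^{d/(d+1)}\ge c\,m\,(s^d/m)^{1/(d+1)}\ge c\,m\,\theta^{-1/(2d+2)} . \tag{11}$$

A power of $1/\theta$ dominates its logarithm. We fix $\delta$ so small that, for all $\theta\le\delta$, the term $m\ln(C/\theta)$ in (10) is at most half of $c\,v_r^{d/(d+1)}$.

For $r\le\ell$ we have $W_r=1$. For $r>\ell$ we have $s\ge r/2$, so $m\ge4^{-d}\delta r^d$. By (11), the remaining half then exceeds $2\ln W_r$ once $\varepsilon_1$ is small enough. In both cases (10) is at most $Ce^{-cr}$.

Finally, $\ell'\le r_*/2$ gives $v_{r_*+1}\ge c\delta L^{d+1}$. The contribution of $r=\infty$ is at most $C\exp[(2\varepsilon_1-c\delta)L^d]$, which is at most $Ce^{-c\ell}$ for small $\varepsilon_1$. Summing over $r>\ell'$ proves the Proposition. ∎

### D. Adversarial and Independent Errors

To prove Theorem 2, write $V_z=\sum_eP_e\otimes V_{z,e}$ on the wires of $B_r$. Each $V_{z,e}=q^{-1}\operatorname{Tr}_{\rm qudit}(P_e^\dagger V_z)$ is a contraction. An $\mathcal N$-adversary thus has weights $w_r(e)=1$ if $e$ is supported in a member of $\mathcal N_r$, and $w_r(e)=0$ otherwise. These satisfy $W_r\le\sum_{N\in\mathcal N_r}q^{4|N|}$. By the Proposition, every adversary admits a decoder with fidelity at least $1-\Gamma$.

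The states $\rho_{RA}$ that adversaries can produce form a convex set. The decoders form a compact convex set, and the fidelity is bilinear. The minimax theorem gives one decoder with fidelity at least $1-\Gamma$ for all adversaries. ∎

For Theorem 1, we remove the noise in $B_\ell$ and project the environment onto error records that are typical on every scale. The resulting process has $\ln W_r\le C\varepsilon\mathcal A_r+C$. The details are in Appendix B.

## IV. Loss of Information Beyond the Area Law

Except in the examples, the noise in this section is erasure or depolarizing noise with independent rates $p_z$. Depolarizing noise is erasure with the record discarded. By data processing, it suffices to prove upper bounds on $I$ for erasure.

### A. A Bound for Arbitrary Gates, and the Criterion

**Theorem 3.** For arbitrary nearest-neighbor gates and rotations, every cube $Q\subset\Lambda$ of side $r$, and every interval $J$ of times,

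$$\sum_{z\in Q\times J}p_z\,I(z)\le2r^d+4d\,r^{d-1}|J| .$$

The second term can be omitted when $Q=\Lambda$.

*Proof.* Fix the set $N$ of erased wires. Realize each erasure in $Q\times J$ as an injection with its own reference $R_z$, and let $R_N$ be the collection of these references. They are in a product state, so strong subadditivity gives

$$\sum_{z\in N\cap(Q\times J)}I(R_z:A)\le I(R_N:A).$$

We bound the right side by a standard communication argument [19]. Alice holds the qudits of $Q$ during $J$, and Bob holds all other qudits. For a gate across the boundary of $Q$, Alice sends her qudit to Bob, who applies the gate and returns it. At the end of $J$ she sends him all of $Q$. In total she sends at most $r^d+2d\,r^{d-1}|J|$ qudits, and only $r^d$ if $Q=\Lambda$.

Bob's mutual information with the references starts at zero. Each qudit he receives increases it by at most $2$, and no other step increases it. This bounds $I(R_N:A)$.

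For $z\in N$, the marginal on $R_zA$ is the state obtained from an injection at $z$ and erasures on $N\setminus\{z\}$. Since erasures are independent, the average over $N$ of $\mathbf 1[z\in N]\,I(R_z:A)$ is $p_zI(z)$. ∎

Now fix a profile $\mu:\mathbb Z^d\to[0,1]$ and set $p_{(x,t)}=\lambda\mu_x$, with $0<\lambda\le1$. Take centered cubes $\Lambda$ with $T=L$, and define

$$I_*(\lambda)=\liminf_{L\to\infty}\ \min_{z_0}\ \mathbb E\,I(z_0).$$

**Corollary.** Suppose the noise is erasure, or is depolarizing with $\mu$ taking only the values $0$ and $1$. If

$$\sup_{\text{cubes }Q}\ \frac{\sum_{x\in Q}\mu_x}{\operatorname{side}(Q)^{d-1}}<\infty, \tag{12}$$

then $I_*(\lambda)\to2$ as $\lambda\to0$. If (12) fails, then $I_*(\lambda)=0$ for every $\lambda>0$, and this remains true for any choice of gates.

*Proof.* Under (12), we have $\sum_{z\in B_r}h_z\le g(\lambda)\mathcal A_r$ for all $z_0$ and $r\geq 1$, where $g(\lambda)\to0$ as $\lambda\to0$. For small $\lambda$, Theorem 1 gives $\mathbb E(1-F)\le Cg(\lambda)\ell^d+C\eta_\ell$. Let $L\to\infty$, then $\lambda\to0$, then $\ell\to\infty$.

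If (12) fails, apply Theorem 3 with $|J|=r$ and average over the gates. Some wire of $Q\times J$ has

$$\mathbb E\,I(z)\le\frac{(2+4d)\,r^{d-1}}{\lambda\sum_{x\in Q}\mu_x},$$

and $Q$ can be chosen to make this arbitrarily small. ∎

### B. Loss at a Prescribed Point

Theorem 3 does not say which injection points fail. When the noise fills a ball, the stopping argument identifies one.

**Theorem 4.** There is $K$ with the following property, for the circuits of Sec. II. Let $r\le L/2$ and $t_0+r\le T$. If $p_z\ge K/r$ throughout $B_r$, then $\mathbb E\,I(z_0)\le Ce^{-cr}$.

*Proof.* We may assume $r\ge4$. Fix the erased wires, on which the noise acts as $\Pi_0$. We apply Sec. III A to $\Delta'=\|\rho_{RA}-q^{-1}\mathbb 1\otimes\rho_A\|_1$, with $b=0$, $e=e'=0$ and $\ell=r$. The output is now kept instead of traced. Since $t_0+r\le T$, it belongs to the outer factor $Y$ at every radius up to $r$, and we still have $\|Y\|_1\le1$.

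Erasures only delete paths from the positive sum in Lemma 2. By Sec. III C, the paths with stopping radius at most $r$ contribute at most $Ce^{-cr}$ to $\mathbb E\Delta'$.

Cut the remaining paths on $S_r$, which has at most $q^{2|S_r|}$ labelings. Each such path has more than $v_r\ge c\delta r^{d+1}$ nonzero labels on $B_{r-1}\setminus\{z_0\}$. It survives the erasures with probability at most $e^{-Kv_r/r}$. Averaging over the erasures and using (8), these paths contribute at most

$$C\,q^{3|S_r|}\,e^{-Kv_r/(2r)} .$$

For large $K$ this is at most $Ce^{-r^d}$. The Alicki–Fannes inequality [20], whose constant depends only on the dimension of $R$, gives $I\le C\sqrt{\Delta'}$ and completes the proof. ∎

### C. Examples

Whenever Theorem 1 is used below, we keep its restriction $T\le L^{2d}$.

*Boundaries and seams.* Let noise of entropy $h$ per step act on the surface of $\Lambda$ or on a hyperplane. Then (1) holds for $h\le c$ and $T\le cL/h$. The error is at most $Ch\ell^d+C\eta_\ell$, uniformly in $L\ge2\ell$. Conversely, for erasure or depolarizing noise of strength $p$, Theorem 3 bounds the average of $I(z)$ over the noisy wires by $CL/(pT)$. For an array of modules of side $M\le L$ joined by noisy seams, a setting raised in Ref. [4], condition (1) holds for $h\le c$ and $T\le cM/h$.

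*Thinner defects.* Give an adversary complete control of one site in $d=2$, or of one line in $d=3$, at all times. At most $Cr^{d-1}$ of its wires lie in $B_r$. By Theorem 2, a qudit injected at a sufficiently large distance $\ell\le L/2$ from the defect is recovered with error $Ce^{-c\ell}$ up to times $cL^2$. No condition on the strength of the noise is needed.

*Code distance.* Let $t_0=0$, and let $\mathcal N$ consist of all sets of at most $c\min(T,L)^d$ output wires. Theorem 2 gives one decoder that corrects all such errors, with error $Ce^{-c\min(T,L)}$. This number of errors is optimal in order, since erasing the light cone destroys the logical qudit.

*Bulk noise.* If every wire has entropy $h$, then (1) holds for $T\le c/h$. For weak erasure and $L\ge C/p$, Theorems 1 and 4 show that the lifetime of a qudit injected at time zero is of order $1/p$. For depolarizing noise it lies between $c/(p\ln(1/p))$ and $C/p$.

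*Power-law profiles.* Let $d\ge2$ and $T=L\to\infty$. Inject the qudit at the origin at time zero, and take erasure rates $p_x=1-\exp[-\lambda(1+|x|)^{-\zeta}]$.

- For $\zeta<1$, Theorem 4 gives $\mathbb E I\to0$ for every $\lambda>0$.
- For $\zeta>1$, condition (1) holds beyond some radius $\ell$ for every $\lambda$, and $B_\ell$ is free of erasures with positive probability. Taking $\ell$ large gives $\liminf\mathbb EI>0$.
- For $\zeta=1$ there is a coding transition. The mutual information stays close to $2$ for small $\lambda$ by Theorem 1, and tends to zero for large $\lambda$ by Theorem 4.

## V. Encoding at a Finite Rate

We now inject logical qudits at time zero on a set $\mathcal L\subset\Lambda$.

**Theorem 5.** There are constants $s_0$ and $\varepsilon>0$ with the following property. Suppose that the sites of $\mathcal L$ are at mutual distance at least $s_0$, and that the hypotheses of Theorem 1 hold around each of them. Then each logical qudit obeys (3) in the presence of the others. If, in addition, there is no noise at times $t\le\ell$, all of them can be recovered jointly with mean infidelity at most $C|\mathcal L|\,\eta_\ell$.

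The spacing $s_0$ does not depend on $\ell$. The rate can thus be held at $s_0^{-d}$ while the joint error tends to zero. This takes $\ell=O(\log L)$ for $d\ge2$, and $\ell=O(\log L\,\log\log L)$ for $d=1$.

*Proof.* We may assume $L\ge s_0$. Single out one logical qudit, and give all other references to the environment. At the other logical sites, the initial tensor becomes the Bell pair $q^{-2}\sum_\beta\overline{P_\beta}\otimes P_\beta$.

The inner factor is now an operator on the interior references,

$$X_r=\sum_\beta X_{r,\beta}\bigotimes_x\overline{P_{\beta_x}}/q ,$$

and Cauchy–Schwarz gives $\|X_r\|_1^2\le\sum_\beta|X_{r,\beta}|^2$. A logical site therefore contributes $\sum_\beta f_\sigma(\beta)=q^\sigma$ in Step 2 of Lemma 2. The only change in (8) is a factor $q^{|\Omega\cap\mathcal L|}$ inside the maximum, where we identify $\mathcal L$ with its time-zero wires.

Let $u=\lfloor s_0/3\rfloor$. We claim that

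$$|\Omega\cap\mathcal L|\le n+|\partial\Omega|/u . \tag{13}$$

The balls of radius $u$ around the logical sites have disjoint spatial projections. Every wire of $\Omega$ that is not a source has a wire of spin $1$ within distance one in the next time slice. Follow such a chain upward from a point of $\Omega\cap\mathcal L$. At most $n$ of these chains meet a source inside their own ball.

For each remaining chain, $\Omega$ meets $u$ different time slices of the ball. If it fills none of them, the ball contains $u$ horizontal faces. If it fills one, it meets at least $u$ time lines through the ball, each containing a top face. This proves (13).

By (9) and (13), $q^{|\Omega\cap\mathcal L|}\kappa^D\le q^n\kappa^{D/2}$ for large $s_0$. Lemma 2 thus holds for $\|X_r\|_1$, with $q^{2n}$ in place of $q^n$ and a smaller $c$. This is all that Sec. III C and Appendix B require, and the first statement follows.

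If there is no noise at times $t\le\ell$, Appendix B gives $\mathbb E\Delta_i\le C\eta_\ell$ for the $i$th qudit, with the other references included in the environment. Replace the references by maximally mixed states one at a time. This bounds the joint decoupling error by $\sum_i\Delta_i$, and Uhlmann's theorem gives the second statement. ∎

The references are in a product state, so their joint mutual information with $A$ is at least the sum of the individual ones. The first statement therefore gives an extensive coherent information for sufficiently weak bulk noise, at a small constant rate and depths $T\le c/h$. This establishes a protected regime of the kind observed in Ref. [10]. For depolarizing noise the depth is within a factor of order $\ln(1/p)$ of the upper bound proved there.

## VI. Summary and Discussion

We have given a geometric condition for a code space to be generated and maintained by scrambling alone. In a nearest-neighbor circuit with random local rotations and a pure product input, any uniformly entangling gates suffice. The noise is tolerated when its entropy in each ball around the encoded qudit is small compared with the area of that ball. For the static noise covered by the Corollary, this condition is also necessary for protection at all places and times, even with engineered gates. The noisy boundary of Ref. [4] sits at the marginal dimension: defects of codimension two are harmless at a large enough distance whatever their strength, while noise that violates the area law is harmful somewhere at every strength.

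Several questions remain open.

- Our constants are not sharp, and the method gives no critical exponents.
- We have not shown that a single flat boundary with strong noise destroys information encoded at an arbitrary distance from it.
- Theorem 3 concerns injection at some point of spacetime. Loss at a prescribed point is proved only when the noise fills a ball.
- For depolarizing rates that tend to zero, the sufficient condition involves $p\ln(1/p)$ and the necessary condition involves $p$. We expect the former to be the correct one for random circuits.
- The decoder is ideal and is obtained nonconstructively.

It would also be valuable to know what replaces the area law for dynamics with conserved quantities, and in particular for time-independent Hamiltonians.

## Appendix A: Domain-Wall Weights for an Entangling Gate

We prove Lemma 1. Let $\gamma_1$, $\gamma_2$ and $\gamma$ be the mean squared weights of $G^\dagger(P_\beta\otimes\mathbb 1)G$, $\beta\ne0$, on Pauli operators supported on the first site only, the second site only, and both sites. They sum to one. Put $g=\gamma/(q^2-1)$.

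The random rotations make $M(f_1\otimes f_0)(\alpha)$ depend only on the support of $\alpha$. For the supports $\emptyset$, $\{1\}$, $\{2\}$ and $\{1,2\}$, the function $qM(f_1\otimes f_0)$ takes the values $1$, $\gamma_1$, $\gamma_2$ and $g$, respectively. Let

$$y=(\gamma_1-g)_++(\gamma_2-g)_+\le(1-\gamma-g)_+ .$$

Checking the four supports gives

$$M(f_1\otimes f_0)\le qg\,f_1\otimes f_1+(\gamma_1-g)_+f_1\otimes f_0+(\gamma_2-g)_+f_0\otimes f_1+\frac{1-g-y}{q}\,f_0\otimes f_0 .$$

The coefficients are nonnegative, and their sum is

$$\frac{1+\gamma}{q}+\Big(1-\frac1q\Big)y .$$

If $y>0$, this is at most $1-\gamma(1-2/q)-g(1-1/q)$, and hence at most $1-\gamma_0/(2q^2)$. If $y=0$ and $q\ge3$, it is at most $2/3$.

If $y=0$ and $q=2$, we need $\gamma$ to be bounded away from one. A gate with $\gamma=1$ would have a four-qubit Choi state with all two-qubit marginals maximally mixed. No such pure state exists [21], and compactness of $U(4)$ gives the required bound. Exchanging the sites treats $f_0\otimes f_1$. ∎

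For Haar gates, $\gamma_1=\gamma_2=g=1/(q^2+1)$. The inequality then becomes the equality used in Ref. [4], with two coefficients equal to $q/(q^2+1)$.

## Appendix B: Typical Errors on All Scales

We deduce Theorem 1 from the Proposition. By increasing $C$, we may assume that $\ell$ exceeds any given constant. We use the Chernoff bound in the following form: a sum of independent variables in $[0,b]$ with total mean at most $H$ exceeds $6H$ with probability at most $2^{-6H/b}$.

**Erasures.** Given the erasure record, an erasure wire carries either the identity or the completely depolarizing channel. Its entropy is then a random variable in $[0,2\ln q]$ with mean $h_z$. Apply the Chernoff bound to the balls with $\ell<r\le L$ and to $B_\infty$. The conditioned channels satisfy (1) with $6\varepsilon$ in place of $\varepsilon$, except with probability $Ce^{-c\ell}$. It therefore suffices to treat ordinary channels.

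**Kraus operators.** Diagonalizing the Choi state gives at most $q^2$ Kraus operators $K_{z,j}$, with probabilities $\pi_z(j)=q^{-1}\operatorname{Tr}K_{z,j}^\dagger K_{z,j}$ of Shannon entropy $h_z$. Let $\pi_z(0)$ be the largest, and put $\xi_z=1-\pi_z(0)$. Then $\xi_z\le-\ln\pi_z(0)\le h_z$.

The unitary in the polar decomposition of $K_{z,0}$ can be absorbed into the next random rotation. We may thus assume $0\le K_{z,0}\le\mathbb 1$, and then

$$\operatorname{Tr}(\mathbb 1-K_{z,0})\le\operatorname{Tr}(\mathbb 1-K_{z,0}^2)=q\,\xi_z .$$

This has two consequences. First, $\|\Phi_z-\mathrm{id}\|_\diamond\le3q\,\xi_z$. Removing the noise in $B_\ell$ thus changes $F$ by at most $C\sum_{z\in B_\ell}h_z$, which is the first term of (3). From now on this noise is absent.

Second, write $K_{z,j}=\sum_ek_{z,j,e}P_e$. All coefficients have modulus at most one, and $|k_{z,0,e}|\le\xi_z$ for $e\ne0$. Hence

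$$\sum_e|k_{z,0,e}|\,q^{2|e|}\le1+q^4\xi_z,\qquad\sum_e|k_{z,j,e}|\,q^{2|e|}\le q^4\quad(j\ne0). \tag{B1}$$

**The typical subspace.** Let $E_0$ store the record $\mathbf j=(j_z)$ of Kraus indices. The rotation $u$ preceding the noise satisfies $\mathbb E\,u^\dagger K_{z,j}^\dagger K_{z,j}u=\pi_z(j)\mathbb 1$. Averaging from the last wire backward shows that the mean probability of a record is $\prod_z\pi_z(j_z)$.

For $z\notin B_\ell$ and $j\ne0$, define

$$\tilde\pi_z(j)=\max\big\{\pi_z(j),\,|z-z_0|^{-(d+2)}\big\}.$$

Call a record *typical* if, for all $\ell<r\le r_*$ and for $r=\infty$,

$$\sum_{z\in B_r:\ j_z\ne0}\ln\frac1{\tilde\pi_z(j_z)}\le6\varepsilon\mathcal A_r . \tag{B2}$$

The term belonging to $z$ has mean at most $h_z$, and is bounded by $(d+2)\ln|z-z_0|$. This bound is at most $C\ln r$ for finite $r$. For $r=\infty$ it is at most $C\ln L$, because $T\le L^{2d}$. By (1) and the Chernoff bound, the mean probability of an atypical record is at most

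$$\sum_{r>\ell}e^{-cr^d/\ln r}+e^{-cL^d/\ln L}\le C\eta_\ell .$$

Project $E_0$ onto the typical records at the end of the process. This changes $\Delta$ by at most four times the square root of the probability of an atypical record. It therefore changes $\mathbb E\Delta$ by at most $C\eta_\ell$, after decreasing $c$.

**The weights.** Fix $r>\ell$. Expand the projected process in the Kraus indices on $B_r$, and then in Pauli operators. Only records satisfying (B2) at this radius contribute. The indicator of that condition is at most $e^{6\varepsilon\mathcal A_r}\prod_{j_z\ne0}\tilde\pi_z(j_z)$. Using (B1),

$$W_r\le e^{6\varepsilon\mathcal A_r}\prod_{z\in B_r\setminus B_\ell}\Big(1+q^4\xi_z+q^4\sum_{j\ne0}\tilde\pi_z(j)\Big)\le C\,e^{(6+2q^4)\varepsilon\mathcal A_r},$$

since $|z-z_0|^{-(d+2)}$ is summable in $d+1$ dimensions. For small $\varepsilon$ and large $\ell$, this is at most $e^{\varepsilon_1\mathcal A_r}$. For $r\le\ell$ the process acts trivially on $B_r$.

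The Proposition now applies to the projected process. Undoing the projection gives $\mathbb E\Delta\le C\eta_\ell$ when $B_\ell$ is free of noise. Together with $F\ge1-\Delta$ and the cost of removing that noise, this proves (3). ∎
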